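# The Newton Solver COA for Linear Query Processing under Approximate Differential Privacy Is Not Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

The best Gaussian-noise strategy for a batch of linear queries minimizes $\mathrm{tr}(VX^{-1})$ over correlation matrices $X$, where $V$ is the Gram matrix of the workload. Yuan, Yang, Zhang and Hao solve this program with COA, a Newton method with Armijo backtracking. They describe COA as polynomial, but the constants in its analysis depend on the conditioning of $V$.

This paper shows that the dependence is real. We study COA with exact arithmetic and exact Newton directions. Started from the identity, it needs $\Omega(\theta^{-1/3})$ iterations to come within 3% of the optimum for the single query $3x_1+2x_2+x_3$ with regularizer $\theta\to0$. This is exponential in the input length. On some ill-conditioned workloads with $n$ counts, its error stays $\Omega(n)$ times the optimum for $\Omega(\kappa^{1/3}/n)$ iterations, where $\kappa=\mathrm{tr}(V)/\lambda_{\min}(V)$. The accompanying homotopy, which divides $\theta$ by ten at each stage, does not repair this: with earlier stages solved exactly, it can need $\Omega(\varepsilon^{-1/3})$ iterations for relative error $\varepsilon$ on seven counts. We also prove that $O(n\kappa^{3/4}+\log\log(1/\varepsilon))$ iterations of COA suffice whenever $V\succ0$. The exponents $1/3$ and $3/4$ do not match.

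## 1 Introduction

Differential privacy protects individuals by perturbing the aggregates released about them. When the aggregates are correlated, it pays to perturb a different set of queries, called the *strategy*, and to reconstruct the requested *workload* from the noisy answers [8]. The accuracy of the release then depends on how well the strategy is optimized.

For approximate differential privacy, Yuan et al. [12] write strategy selection as a convex program and solve it with a Newton method called COA. The method uses no logarithmic barrier, because the objective itself blows up at the boundary of the semidefinite cone. A singular Gram matrix is first regularized by adding $\theta I$, and a homotopy drives $\theta$ toward zero. The authors report convergence in about ten iterations and call COA the first polynomial algorithm for the problem with a guarantee of optimality.

We ask whether the objective is an adequate barrier for its own domain: *is the iteration count of COA, with or without the homotopy, polynomial in the input length and $\log(1/\varepsilon)$?* The answer is no in both cases.

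- One query on three counts already forces exponentially many iterations (Theorem 1).
- A stalled iterate can be worse than the optimum by a factor $n/7$ (Theorem 2). This is the largest possible order, since the starting point is always within a factor $n$.
- The homotopy can stall after a perfect warm start, however $\theta$ is lowered afterwards (Theorem 3).

We complement these results with an upper bound that is sublinear in $\kappa$ (Theorem 4). The lower bounds are worst-case statements about the solver. The program itself is a semidefinite program, to which polynomial interior-point methods apply.

Section 2 gives background, Section 3 studies the Newton direction, Section 4 states the complexity bounds, and Section 5 concludes. All proofs are in the Appendix. Table 1 lists the main notation.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $W$, $n$ | Workload matrix and number of unit counts |
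| $V$ | Gram matrix $W^TW$, possibly plus $\theta I$ |
| $F$, $F^*$ | Objective and its minimum |
| $Z$, $S$ | $X^{-1}$ and the negative gradient $ZVZ$ |
| $D$, $\Lambda$, $\Delta$ | Newton direction, its multiplier, and $\langle S,D\rangle$ |
| $\kappa$ | $\mathrm{tr}(V)/\lambda_{\min}(V)$ |
| $\mathbf 1$, $J$ | All-one vector and all-one matrix |

## 2 Background

### 2.1 Preliminaries

Let $V\succ0$. Up to a factor fixed by the privacy parameters, a strategy $A$ with unit-norm columns has total squared error $F(A^TA)$. The program of [12] is
$$\min_X\ F(X)=\mathrm{tr}(VX^{-1})\quad\text{s.t.}\quad \mathrm{diag}(X)=\mathbf 1,\ X\succ0 .$$
Feasible points satisfy $X\preceq nI$, so $F(I)\le nF^*$.

At a feasible $X$, the Newton direction is the symmetric matrix $D$ with zero diagonal such that
$$ZDS+SDZ=S-\Lambda \tag{1}$$
for some diagonal $\Lambda$. Hence $\Delta:=\langle S,D\rangle=2\,\mathrm{tr}(DZDS)$.

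COA [12, Algorithm 1] moves to $X^+=X+\alpha D$. Here $\alpha$ is the largest of $1,\beta,\beta^2,\dots$ for which $X^+\succ0$ and
$$F(X^+)\le F(X)-\sigma\alpha\Delta. \tag{2}$$
We fix any $\beta\in(0,1)$ and $\sigma\in(0,1/4]$, which includes the values used in [12]. Positive constants $c,C$ may depend on them and may change between occurrences. A superscript $+$ denotes the value at the next iterate.

The homotopy [12, Algorithm 3] runs COA on $W^TW+\theta I$ for $\theta=1,10^{-1},10^{-2},\dots$, starting each stage from the previous solution. We let it continue for as many stages as the target accuracy requires.

We analyze these algorithms with exact directions. In our three examples the Newton system lives in a space of dimension 3, 2 and 6, respectively, so that many conjugate gradient steps solve it exactly. We do not analyze the Matlab listing of [12], which starts with a gradient step and caps the number of iterations.

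### 2.2 Existing Results

**Analysis of COA.** Yuan et al. [12] give global linear and local quadratic rates, with constants that depend on the spectrum of $V$. They also observe that a multiple of $F$ is self-concordant on a level set. With a suitable scaling, given in the proof of Theorem 4, the standard theory [1] yields $O(n\kappa+\log\log(1/\varepsilon))$ iterations. We know of no earlier bound sublinear in $\kappa$, and of no lower bound.

**Later solvers.** McKenna et al. [9] modify the optimization to make it more robust. Denisov et al. [5] characterize the optimum by $V=X\Lambda X$ and derive a fixed-point method that is much faster than COA in their experiments. We use their characterization in reverse, to build a workload with a prescribed optimum.

**Barriers and jamming.** The term $\theta\,\mathrm{tr}(X^{-1})$ is a matrix version of Carroll's inverse barrier [2], studied for linear programming by den Hertog et al. [4]. It is well known that interior methods can jam near a boundary. Muramatsu [10] shows this for semidefinite affine scaling, and Wächter and Biegler [11] for nonlinear programming. Cartis et al. [3] construct nonconvex functions on which Newton's method is slow. In our setting the objective is convex and its form is prescribed, so only the workload can be chosen.

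## 3 The Newton Direction

Given a factorization $X=MM^T$, write $\tilde V=M^{-1}VM^{-T}$ and $\tilde D=M^{-1}DM^{-T}$.

**Step size.** The first lemma describes the line search.

**Lemma 1.** We have $\Delta=2\,\mathrm{tr}(\tilde V\tilde D^2)\le F(X)/2$. Whenever $X+\alpha D\succ0$,
$$F(X+\alpha D)=F(X)-\alpha\Delta+\alpha^2\,\mathrm{tr}\big(\tilde V\tilde D(I+\alpha\tilde D)^{-1}\tilde D\big). \tag{3}$$
COA selects $\alpha\ge\frac\beta2\min(1,1/\|\tilde D\|)$.

**A certificate.** The next lemma shows that a suboptimal point has a large multiplier or a large $\Delta$. The comparison point need not have unit diagonal.

**Lemma 2.** We have $\mathrm{tr}\,\Lambda=F(X)-2\Delta$. If $0\prec X'\preceq aX$, then
$$F(X)-F(X')\le\langle\Lambda,X'-X\rangle+a\Delta/2 .$$

**Block structure.** Two of our examples reduce to small blocks.

**Lemma 3.** Let a matrix algebra contain $I$, $V$, $X$ and the diagonal part of each of its members. Then it contains $D$ and $\Lambda$.

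**Lemma 4.** Suppose that, in some orthonormal basis, $X,V,D,\Lambda$ split off the respective blocks
$$\begin{pmatrix}\rho&\xi\\ \xi&1\end{pmatrix},\qquad \gamma R,\qquad \begin{pmatrix}\dot\rho&\delta\\ \delta&0\end{pmatrix},\qquad \mathrm{diag}(\nu,\nu').$$
Put $s=\rho-\xi^2$, $\omega=R_{11}-2R_{12}\xi+R_{22}\xi^2$ and $\omega'=d\omega/d\xi$. Define $q$ by $\dot\rho=qs+2\xi\delta$. Then this block has $\|\tilde D\|_F^2=q^2+2\delta^2/s$, and
$$\frac{\nu s^2}{\gamma}=\omega+\omega'\delta-2\omega q,\qquad -\frac{2\xi\nu s^2}{\gamma}=2(\omega+R_{22}s)\delta+\omega's(1-q). \tag{4}$$
Suppose also that $\rho\in[1/3,2]$, that $c_0I\preceq R\preceq I/c_0$, and that $s$ is small enough in terms of $c_0$. With $m=\alpha|\delta|$ and $C=C(c_0)$,
$$\left|q-\tfrac12\right|+\frac{|\nu|s^2}{\gamma}\le C(|\delta|+s),\qquad s^+\le s+\alpha s+Csm-m^2. \tag{5}$$

**Intuition.** Here $s$ measures the distance to the boundary. A full step increases it by about $s/2$, while a move of length $m$ along the curved boundary decreases it by $m^2$. A multiplier of constant size forces $|\delta|\gtrsim s^2/\gamma$. The two effects balance at $s\approx\gamma^{2/3}$, and the iterate then advances by only about $\gamma^{1/3}$ per step.

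## 4 Iteration Complexity of COA

### 4.1 A Single Query

**Theorem 1 (Exponential Lower Bound).** Let $w=(3,2,1)^T$, $V=ww^T+\theta I$ and $X^0=I$. For all sufficiently small $\theta$, the iterates of COA satisfy
$$F(X^k)\ge w^T(X^k)^{-1}w\ge9.3\qquad\text{for all } k\le c\,\theta^{-1/3},$$
whereas $F^*\le9+O(\theta)$.

Scaling $V$ does not change the iterates. So the full-rank integer workload made of the query $2^j(3x_1+2x_2+x_3)$ and the three unit counts requires $\Omega(2^{2j/3})$ iterations. Its input length is $O(j)$.

### 4.2 Quality of a Stalled Strategy

Let $n=2L-1$, and let the columns of $H\in\mathbb R^{L\times(L-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. For $r\in[0,1)$ and $\gamma>0$, define the positive definite matrix
$$V(r,\gamma)=\begin{pmatrix}J/L+\gamma HH^T&\gamma rH\\ \gamma rH^T&\gamma I\end{pmatrix}.$$
This workload consists of the total of the first $L$ counts and some lightly weighted queries.

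**Theorem 2 (Stalling Far from the Optimum).** For every sufficiently large $L$ there is a nondegenerate interval $I_L\subset(0,1)$ with the following property. For all $r\in I_L$ and all $\gamma$ sufficiently small in terms of $L$, COA started from $I$ on $V(r,\gamma)$ satisfies
$$F(X^k)\ge\frac n7F^*\qquad\text{for all }k\le c\,\kappa^{1/3}/n .$$
Here $\kappa=\Theta(1/\gamma)$, and $c$ does not depend on $n$.

The interval $I_L$ does not shrink as $\kappa\to\infty$. The proof shows that the line search itself draws the iterates toward the boundary.

### 4.3 The Homotopy Algorithm

**Theorem 3 (Lower Bound for the Homotopy).** For infinitely many $\theta\in\{10^{-j}\}$ there is a rational $7\times7$ Gram matrix $V_0\succ0$, with trace $\Theta(1)$ and $O(\log(1/\theta))$ bits, that has the following property.

Start from the exact minimizer for $V_0+10\theta I$ and perform one COA iteration with regularizer $\theta$. Continue with any nonincreasing sequence of regularizers in $[0,\theta]$, one per iteration. Then each of the first $c\,\theta^{-1/6}$ iterates has relative error at least $c\sqrt\theta$ for $V_0$.

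Taking $\varepsilon$ just below $c\sqrt\theta$ gives the bound $\Omega(\varepsilon^{-1/3})$. Ending the stalled stage early does not help, because the later schedule is arbitrary.

### 4.4 An Upper Bound

**Theorem 4 (Sublinear Dependence on $\kappa$).** For every $V\succ0$ and $\varepsilon\in(0,1/4)$, COA started from $I$ reaches $F(X^k)\le(1+\varepsilon)F^*$ within $O(n\kappa^{3/4}+\log\log(1/\varepsilon))$ iterations.

## 5 Conclusions and Future Work

The error function of the Gaussian matrix mechanism keeps Newton's method feasible, but it does not make it polynomial. The worst-case iteration count of COA grows like a power of $\kappa$, and the tenfold homotopy can stall in the same way.

Three questions remain. (i) What is the exact exponent of $\kappa$? We have only placed it in $[1/3,3/4]$. (ii) Our examples are built so that a full step lands near the boundary. Does stalling also occur on random low-rank workloads? (iii) Does a curved line search that compensates for the term $-m^2$ in (5) give a polynomial method?

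# Appendix

Notation introduced inside a proof is local to that proof.

## A Technical Proofs

**Proof of Lemma 1.** By definition, $\Delta=\mathrm{tr}(\tilde V\tilde D)=2\,\mathrm{tr}(\tilde V\tilde D^2)$. Cauchy–Schwarz gives $\Delta^2\le\mathrm{tr}(\tilde V)\,\Delta/2$, and $\mathrm{tr}\,\tilde V=F(X)$. Equation (3) follows from
$$(I+\alpha\tilde D)^{-1}=I-\alpha\tilde D+\alpha^2\tilde D(I+\alpha\tilde D)^{-1}\tilde D.$$
If $\alpha\le\frac12\min(1,1/\|\tilde D\|)$, the last term of (3) is at most $\alpha^2\Delta\le\alpha\Delta/2$, so $\alpha$ is acceptable. ∎

**Proof of Lemma 2.** Pairing (1) with $X$ gives $\mathrm{tr}\,\Lambda=\langle\Lambda,X\rangle=F(X)-2\Delta$.

Write $V=BB^T$ and put $U=(I-ZD)ZB$. Then $\mathrm{tr}(B^TU)=F(X)-\Delta$, and (1) gives $UU^T=\Lambda+ZDSDZ$. Expanding $\|X'^{-1/2}B-X'^{1/2}U\|_F^2\ge0$ yields
$$F(X')\ge2\,\mathrm{tr}(B^TU)-\langle UU^T,X'\rangle=F(X)-\langle\Lambda,X'-X\rangle-\langle ZDSDZ,X'\rangle .$$
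The last inner product is at most $a\langle ZDSDZ,X\rangle=a\Delta/2$. ∎

**Proof of Lemma 3.** The algebra contains $Z$ and $S$. Consider the map that sends $E$ to the off-diagonal part of $ZES+SEZ$. It is positive definite on the symmetric zero-diagonal matrices, and it preserves the subspace of those in the algebra. That subspace contains the off-diagonal part of $S$, so it contains $D$. Equation (1) then places $\Lambda$ in the algebra. ∎

**Proof of Lemma 4.** The inverse of the block of $X$ is $e_2e_2^T+vv^T/s$ with $v=(1,-\xi)^T$. This gives the formula for $\|\tilde D\|_F^2=\mathrm{tr}(ZDZD)$, and shows that the block costs $\gamma(R_{22}+\omega/s)$.

Put $p=qs$. A step of length $\alpha$ changes $s$ to $s+\alpha p-\alpha^2\delta^2$. The quadratic model of the change in $\omega/s$ is therefore
$$\frac{\omega'\delta}{s}-\frac{\omega p}{s^2}+\frac{R_{22}\delta^2}{s}-\frac{\omega'\delta p}{s^2}+\frac{\omega\delta^2}{s^2}+\frac{\omega p^2}{s^3}.$$
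By (1), $(p,\delta)$ is stationary for this model plus $(\nu/\gamma)(p+2\xi\delta)$. This is (4). Eliminating $\nu$,
$$(4\xi\omega+\omega's)\left(q-\tfrac12\right)=\tfrac12\omega's+2(\omega+R_{22}s+\xi\omega')\delta .$$
Under the additional assumptions, $|4\xi\omega+\omega's|\ge c$. This bounds $q-\frac12$, and the first equation of (4) then bounds $\nu$. Substituting into $s^+=s+\alpha qs-m^2$ completes (5). ∎

## B Convergence Analysis

### B.1 Proof of Theorem 1

Conjugating by $\mathrm{diag}(1,-1,-1)$, we may take $w=(3,-2,-1)^T$, so that $Jw=0$. The feasible point $ww^T/9+\mathrm{diag}(0,5/9,8/9)$ shows that $F^*\le9+O(\theta)$.

Below, $H$ denotes a symmetric zero-diagonal $3\times3$ matrix. If a vector $v$ has no zero entry, then $H\mapsto Hv$ is a bijection onto $\mathbb R^3$.

For $X=\begin{pmatrix}A&b\\ b^T&1\end{pmatrix}$, put
$$v=\begin{pmatrix}-A^{-1}b\\1\end{pmatrix},\quad s=1-b^TA^{-1}b,\quad Z_0=A^{-1}\oplus0,\quad u_0=Z_0w,\quad \eta=v^Tw .$$
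Then $Z=Z_0+vv^T/s$ and $Ze_3=v/s$. At the singular matrix $\bar X=(3I-J)/2$ we have
$$v=\mathbf 1,\qquad s=\eta=0,\qquad u_0=\tfrac23(w+\mathbf 1),\qquad w^TZ_0w=28/3>9.3.$$
Since $w^Tw=14$, it suffices to keep $X^1,X^2,\dots$ in a small fixed ball around $\bar X$.

**Step 1: the first iteration.** At $X=I$, write $D=(I-J-H)/2$. Minimizing the model $\mathrm{tr}(VD^2)-\mathrm{tr}(VD)$ amounts to minimizing
$$\|Hw\|^2+2\theta\,\mathbf 1^TH\mathbf 1+\theta\|H\|_F^2 .$$
For $a=-(3,\frac43,\frac13)^T$ we have $\mathbf 1^TH\mathbf 1=a^THw$ identically. The minimizer thus satisfies $Hw=-\theta a+O(\theta^2)$ and $\mathbf 1^TH\mathbf 1=-\frac{98}9\theta+O(\theta^2)$.

At $I+D=\bar X-H/2$ this gives $s=\frac{49}9\theta+O(\theta^2)>0$ and $\eta=O(\theta)$. Consequently
$$F(I+D)\to\tfrac{28}3+\tfrac{27}{49}<10,\qquad F(I)\to14,\qquad \Delta\to7 .$$
The full step is accepted.

**Step 2: the direction near $\bar X$.** Assume that the iterate is near $\bar X$ and that
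$$N:=s+|\eta|\le\theta^{0.53}. \tag{6}$$
Put $t=\eta/s$, $u=Zw=u_0+tv$ and $\mu=\theta/s^2$. By (6), $1+t^2=o(\mu)$. Also $\theta/s\le F(X)\le15$.

Define $p(H)=v^THv$ and $e(H)=u^THv$. Expanding $Z=Z_0+vv^T/s$ in $S=uu^T+\theta Z^2$ gives
$$\mathrm{tr}(H'ZHS)=\frac{e(H')e(H)+\mu\|v\|^2p(H')p(H)}{s}+O(\mu\|H'\|\|H\|),$$
$$\langle S,H\rangle=2te(H)+(\mu\|v\|^2-t^2)p(H)+u_0^THu_0+O(\|H\|\theta/s).$$
Let $p_0=\frac s2\big(1-t^2/(\mu\|v\|^2)\big)=(\frac12-o(1))s$. The Newton condition $2\,\mathrm{tr}(DZHS)=\langle S,H\rangle$ becomes
$$\frac2s\big(e(D)-\eta\big)e(H)+\frac{2\mu\|v\|^2}{s}\big(p(D)-p_0\big)p(H)=u_0^THu_0+O\Big(\frac\theta s+\mu\|D\|\Big)\|H\|. \tag{7}$$

Near $\bar X$ there are bounded matrices $H_1,H_2,H_3$ for which $(v^THv,\,u_0^THv)$ equals $(1,0)$, $(0,1)$ and $(0,0)$, respectively, and $|u_0^TH_3u_0|\ge c$. Indeed, $v$ and $u_0$ are independent. At $\bar X$ one can take for $H_3$ the matrix with entries $5,-4,-1$ in positions $(1,2),(1,3),(2,3)$. It satisfies $H_3\mathbf 1=(1,4,-5)^T\perp\mathbf 1,w$ and $w^TH_3w=-40$. The choice extends to a neighbourhood by continuity.

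Let $D_0=p_0H_1+(\eta-tp_0)H_2$. Then $p(D_0)=p_0$, $e(D_0)=\eta$ and $\|D_0\|\le CN$. The two expansions give
$$\mathrm{tr}\big((D-D_0)ZHS\big)=O(1+\mu N)\|H\|.$$
On the other hand, $Z\succeq I/3$ implies
$$\mathrm{tr}(HZHS)\ge\tfrac\theta3\|ZH\|_F^2\ge\tfrac\mu3\|Hv\|^2\ge c\mu\|H\|^2 .$$
Taking $H=D-D_0$, we obtain $\|D\|\le C(1/\mu+N)=o(1)$.

Now test (7) with three directions.

- The direction $sH_1-\eta H_2$ has $p=s$ and $e=0$. It gives $|p(D)-p_0|\le CN(1/\mu+N)\le CsN^2/\theta$. Hence $p(D)=(\frac12+o(1))s$.
- The direction $H_2$ gives $|e(D)-\eta|\le Cs(1+\mu N)\le C(s+|\eta|\theta/s)$.
- The direction $H_3$ gives $\|D\|\ge cs^2/\theta$ whenever $s\ge\theta^{2/3}$.

Finally, $\Delta/2\ge(\theta/s)\|ZDv\|^2\ge\theta p(D)^2/s^3\ge\theta/(5s)$. By (2), the sum over all such iterations satisfies
$$\sum\alpha\theta/s\le C. \tag{8}$$

**Step 3: the induction.** The exact updates are
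$$v^+=v-\alpha Z_0^+Dv,\qquad s^+=s+\alpha p(D)-\alpha^2(Dv)^TZ_0^+Dv .$$
The first two entries of $Dv$, together with $p(D)$, determine $D$. Thus $(Dv)^TZ_0^+Dv\ge c\|D\|^2-Cp(D)^2$. Also $u_0^TDv=e(D)-tp(D)$. With $m=\alpha\|D\|$, Step 2 gives
$$s^+\le s+\alpha s-cm^2,\qquad |\eta^+|\le\Big(1-\frac\alpha3+\frac{C\alpha\theta}s\Big)|\eta|+C\alpha s+Cm^2. \tag{9}$$

If $s\ge\theta^{2/3}$, then $\alpha s=ms/\|D\|\le Cm\theta/s$. Writing $\bar s=\max(s,\theta^{2/3})$, in every case we get
$$s^++\tfrac c2m^2\le s+C\theta^2/\bar s^2 .$$
So $\bar s^3$ grows by at most $C\theta^2$ per iteration. Over $k\le\theta^{-1/3}$ iterations,
$$s\le s_{\max}:=C\theta^{5/9},\qquad \sum m^2\le Ck\theta^{2/3},\qquad \sum m\le Ck\theta^{1/3}.$$

To control $\eta$, choose a constant $B$ large enough to cancel the $m^2$ terms in (9), and put $\Psi=|\eta|+Bs$. Then
$$\Psi^+\le(1-\alpha/3+C\alpha\theta/s)\Psi+C'\alpha s .$$
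Hence $\max(\Psi,3C's_{\max})$ grows by a factor of at most $1+C\alpha\theta/s$ per iteration. By (8), $\Psi=O(\theta^{5/9})$.

Since $5/9>0.53$, assumption (6) is preserved. The bound on $\sum m$ keeps the iterates in the chosen ball for $k\le c\theta^{-1/3}$. ∎

### B.2 Proof of Theorem 2

By Lemma 3, the iterates have the form
$$X=\begin{pmatrix}xJ/L+\rho HH^T&\xi H\\ \xi H^T&I\end{pmatrix},\qquad x+(L-1)\rho=L .$$
They split into a scalar block $x$, of cost $1/x$, and $L-1$ copies of the block of Lemma 4 with $R=\begin{pmatrix}1&r\\ r&1\end{pmatrix}$. On the scalar block, (1) reads
$$\nu=(1-2\dot x/x)/x^2,\qquad \dot x=-(L-1)\dot\rho. \tag{10}$$
Taking $x=L-1$ and $\xi=0$ shows that $F^*\le1/(L-1)+O(L^2\gamma)$. Since $(L-1)/3>n/7$, it suffices to keep $x\le3$.

**Step 1: two full steps.** Let $\gamma\to0$ with $L$ fixed. Then $\dot x\to x/2$, and $\delta$ minimizes the block's model for the given $\dot\rho$. In the limit, two full steps take $x$ from $1$ to $3/2$ and then to $9/4$. They change $\rho$ by $O(1/L)$.

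As $L\to\infty$, the limiting values $\xi_1,\xi_2$ tend to the first two Newton iterates from $0$ for the function
$$\frac{1+r}{1+\xi}+\frac{1-r}{1-\xi}.$$
The first iterate is $r/2$. The second is $0$ at $r=0$ and tends to $5/4$ as $r\to1$. Fix $r_1<1$ at which it exceeds $1$.

For large $L$, the limiting $s_1$ therefore exceeds $1/2$ on $[0,r_1]$. The limiting $s_2$ is continuous in $r$, close to $1$ at $r=0$, and negative at $r_1$. Given a small constant $c_1$, choose a closed interval $I_L\subset(0,r_1)$ on which it lies in $(0,c_1/L^2)$.

For $r\in I_L$ and small $\gamma$, both full steps are feasible. Each decreases $F$ by $F/3+o(1)$, while $\Delta=F/2+o(1)$, so both are accepted. The bound $r\le r_1$ makes the constants of Lemma 4 independent of $L$, and gives $\kappa=\Theta(1/\gamma)$.

**Step 2: attraction to the boundary.** Suppose that $|\rho-\rho_2|\le1/(2L)$ and $s\le c_1/L^2$. Then $1\le x\le3$. From (5) and $s^+>0$ we get $m\le2\sqrt s$ and $s^+\le3s$.

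Suppose further that $s\ge K\gamma^{2/3}$, for a large constant $K$. There are two cases.

- If $|\nu|\ge1/18$, then (5) gives $|\delta|\ge cs^2/\gamma\ge cK^{3/2}\sqrt s$.
- Otherwise (10) gives $\dot x\ge1/4$, so $|\dot\rho|\ge1/(4L)$. Since $|\dot\rho|\le C(s+|\delta|)$, we get $|\delta|\ge c/L\ge c\sqrt{s/c_1}$.

In both cases $|\delta|\ge T\sqrt s$, where $T$ can be made arbitrarily large through $K$ and $c_1$.

Lemma 1 gives $2\dot x^2/x^3\le\Delta\le1$, so $|\dot x|/x\le2$. By Lemma 4, $\|\tilde D\|\le C|\delta|/\sqrt s$. Lemma 1 then yields $m\ge c\sqrt s$, with $c$ independent of $T$. For large $T$ and small $c_1$,
$$\alpha s+Csm\le m\sqrt s/T+Csm\le m^2/2 .$$
Thus $s^+\le s-m^2/2\le(1-c)s$.

By induction, $s_k\le\max\big((1-c)^{k-2}s_2,\ 3K\gamma^{2/3}\big)$. Summing $m\le2\sqrt s$ and using $\rho=\xi^2+s$,
$$|\rho_k-\rho_2|\le C\sqrt{c_1}/L+Ck\sqrt K\gamma^{1/3}.$$
For small $c_1$ and $k\le c\gamma^{-1/3}/L$, this is at most $1/(2L)$. This closes the induction. ∎

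### B.3 Proof of Theorem 3

**Construction.** For $i=1,2,3$, put $f_i^\pm=(e_{2i-1}\pm e_{2i})/\sqrt2$. Consider matrices that are block diagonal on
$$\{f_1^+\},\quad\{f_1^-,f_2^+\},\quad\{f_2^-,f_3^+\},\quad\{f_3^-,e_7\},$$
and number the blocks $0$ to $3$. The diagonal part of such a matrix is scalar on each pair $f_i^\pm$, so Lemma 3 applies. Unit diagonal means that the two diagonal entries of each pair sum to $2$ and that the last entry is $1$.

Let $K$ be a large fixed power of ten, and let $z\to\infty$ through powers of ten. For a parameter $\chi\in[1/4,2/7]$, set
$$\theta=\frac1{Kz^4},\qquad \mu=\frac{81\,\theta(1+z^2)}{16(1-\chi)},\qquad \gamma=\frac\theta\mu,\qquad x_1=\frac2{9z^2}.$$
For fixed $K$, both $\mu$ and $\gamma$ are $\Theta(\sqrt\theta)$. In Steps 1–3, constants do not depend on $K$ unless indicated.

Let $B(x,a,h)=MM^T$ with $M=\begin{pmatrix}\sqrt x&0\\ a\sqrt x&\sqrt h\end{pmatrix}$. Define the feasible point $X^0$ by its blocks
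$$2-x_1,\qquad B\big(x_1,z,\tfrac43\big),\qquad B\big(\tfrac49,\tfrac32,\tfrac12\big),\qquad \begin{pmatrix}1/2&1/\sqrt8\\ 1/\sqrt8&1\end{pmatrix}.$$
Let $\Lambda^0$ be diagonal, with the following values on the three pairs and on $e_7$:
$$\ell_1=1,\qquad \ell_2=\mu,\qquad \ell_3=\big(1+\tfrac1K\big)\tfrac{400}3\theta,\qquad \ell_4=\big(1+\tfrac1K\big)\tfrac{160}3\theta .$$
Put $V_t=X^0\Lambda^0X^0-(10-t)\theta I=V_0+t\theta I$, and let $F_t$ be its objective. The gradient of $F_{10}$ at $X^0$ is the diagonal matrix $-\Lambda^0$. Hence $X^0$ minimizes $F_{10}$.

**Step 1: the blocks of $V_t$.** Let $t\in[0,1]$ and $j\in\{1,2\}$, and let $B(x,a,h)=MM^T$ be block $j$ of $X^0$. On this block,
$$\tilde V=M^T\Lambda^0M-(10-t)\theta M^{-1}M^{-T}.$$
Its entries are
$$\tilde V_{11}=x\ell_j+O(\ell_{j+1}),\qquad \tilde V_{12}=O(\ell_{j+1}),\qquad \tilde V_{22}=\chi_{j,t}\,h\,\ell_{j+1}, \tag{11}$$
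where $\chi_{j,t}=1-(10-t)\theta(1+a^2)/(h^2\ell_{j+1})$. Direct substitution gives
$$\tfrac16\le\chi_{1,t}\le\chi_{1,1}=\chi,\qquad \chi_{2,t}\ge\tfrac1{40},\qquad \chi_{2,1}=\tfrac{49}{400}+O(1/K).$$
The ratio $\ell_{j+1}/(x\ell_j)$ is $\Theta(1/K)$ for $j=1$ and $O(\gamma)$ for $j=2$. Both blocks of $V_t$ are therefore positive definite, as is block 0.

Block 3 of $V_t$ is $\theta R_t$, where
$$R_t=\big(1+\tfrac1K\big)\begin{pmatrix}40&30\sqrt2\\ 30\sqrt2&70\end{pmatrix}-(10-t)I\succeq\tfrac{10}KI .$$
Thus $V_0\succ0$, and its trace is $\Theta(1)$. We use the notation of Lemma 4 for block 3.

**Step 2: the first iteration.** Here $t=1$. Write the entries of $\Lambda$ as $k_i\ell_i$. Equation (1) becomes $\tilde D\tilde V+\tilde V\tilde D=\tilde V-M^T\Lambda M$.

In block $j\in\{1,2\}$, divide the $(1,1)$ and $(1,2)$ equations by $x\ell_j$, divide the $(2,2)$ equation by $h\ell_{j+1}$, and eliminate $\tilde D_{12}$ from the last one. By (11), up to $O(1/K)$ changes in the coefficients, the result is
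$$\tilde D_{11}=\frac{1-k_j}2,\qquad \tilde D_{12}=0,\qquad \tilde D_{22}=\frac{1-k_{j+1}/\chi_{j,1}}2 .$$
Similarly, block 0 gives $\tilde D=(1-k_1)/2$. We solve this limiting system together with $\mathrm{diag}(D)=0$. Its solution is unique, so the true solution differs from it by $O(1/K)$.

The first pair gives $k_1=1$. The second gives $\frac43(1-k_2/\chi)+\frac49(1-k_2)=0$. Hence $\tilde D_{11}=d$ in block 2 and $\tilde D_{22}=-d/3$ in block 1, where
$$d=\frac{3(1-\chi)}{2(3+\chi)}.$$

In block 3 we have $\xi^2=1/8$, $s=3/8$, $R_{22}=61$, $\omega=69/8$ and $\omega'=-118\xi$. Write $\delta=(1+\tau)\xi$ and $\hat\nu=k_3\ell_3/\theta$. Solving (4), with block weight $\theta$, gives
$$q=-\frac23-\frac{134}{39}\tau,\qquad \dot\rho=-\frac{27}{26}\tau,\qquad \hat\nu=\frac89\Big(43+\frac{4630}{13}\tau\Big).$$
After a full step, $s^+=-\frac{20}{13}\tau-\frac18\tau^2$.

The third pair gives $d+\frac14(1-\frac3{49}\hat\nu)+\dot\rho=0$. This is
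$$d-\tfrac{197}{588}=A\tau\qquad\text{with a constant }A\in(5.8,5.9).$$
As $\chi$ goes from $1/4$ to $2/7$, $d$ decreases from $9/26$ to $15/46$ and crosses $197/588$. So $|\tau|<0.002$ throughout, and $s^+$ changes sign.

For large $K$ and $z$, the sign change persists in the true system. We can therefore choose $\chi$ with
$$\tfrac12\gamma^{2/3}\le s^+\le2\gamma^{2/3}.$$
The normalized system has a bounded inverse, and its coefficients are Lipschitz in $\chi$. Hence $\chi$ can be taken rational with $O(\log z)$ bits. Then $V_0$ is rational in the standard basis, also with $O(\log z)$ bits. Moreover, $|\rho^+-\frac12|\le0.003$.

It remains to check that the full step is accepted. On blocks 0 and 1 we have $\tilde D\succeq-I/5$. On block 2, $\tilde D$ is close to $\mathrm{diag}(d,-2d-2\dot\rho)\succeq-\frac34I$. So the step is feasible.

Now compare each block's contribution to the last term of (3) with its share $\mathrm{tr}(\tilde V\tilde D^2)$ of $\Delta/2$.

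- For blocks 0 and 1, the contribution is at most $5/4$ times the share.
- For block 2, by (11), the ratio is close to $1/(1+d)<1$, and the share is $\Theta(\mu)$.
- Block 3 contributes $O(\theta/s^+)=o(\mu)$.

The total is at most $\frac34\Delta$, so (2) holds.

**Step 3: points with $\rho\ge0.495$ are suboptimal.** Let $t\in[0,1]$, and let $X$ be feasible and block diagonal, with $F_t(X)\le F_1(X^0)$ and $\rho\ge0.495$. Let $\Phi_t$ denote the cost of blocks 0–2.

In this step, $\tilde V$ and $M$ refer to block 1 of $X^0$. Let $b_t$ be $\tilde V_{11}$ plus the cost of block 0 at $X^0$. Then $F_1(X^0)=b_t+O(\mu)$.

Write block 1 of $X$ as $M\,B(P,\zeta,Q)\,M^T$. Its cost is
$$\frac{\tilde V_{11}}P+\frac{\tilde V_{11}\zeta^2-2\tilde V_{12}\zeta+\tilde V_{22}}Q .$$
Block 0 of $X$ equals $2-x_1P$. By convexity, its cost exceeds that at $X^0$ by at least $(1-O(\theta))x_1(P-1)$. Using (11) and $x_1=\Theta(K\mu)$, blocks 0 and 1 together cost at least
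$$b_t+\mu\,\frac{cK(P-1)^2-C|P-1|}P+\mu\,\frac{cK\zeta^2+\frac43\chi_{1,t}-C/K}Q. \tag{12}$$
The first fraction is at least $-C/K$, and the second is positive.

Let $y$ be the first diagonal entry of block 2. The constraint on the second pair is
$$P\big(\sqrt{2/9}+\zeta\sqrt{4/3}\big)^2+\tfrac43Q+y=2 ,$$
so $Q\le3/2$. Since (12) is at most $b_t+C\mu$, we get $Q\ge c$ and $|P-1|+|\zeta|=O(K^{-1/2})$. Therefore $\frac43Q=\frac{16}9-y+O(K^{-1/2})$.

By (11), block 2 of $V_t$ dominates $(1-O(\gamma))\frac{16}{81}\mu\,ww^T$, where $w=(1,3/2)^T$. Every $Y\succ0$ satisfies $w^TY^{-1}w\ge\max_i w_i^2/Y_{ii}$. So block 2 costs at least $(1-O(\gamma))\frac{16}{81}\mu/y'$, where
$$y'=\min\big(y,\tfrac49(2-\rho)\big)\le0.67 .$$

Define
$$\varphi(y)=\frac{16\chi_{1,t}/9}{16/9-y}+\frac{16/81}{y}.$$
Since $\chi_{1,t}\le2/7$, the function $\varphi$ decreases on $(0,0.68]$, and $\varphi(0.67)-\varphi(0.68)>10^{-4}$. The estimates above give
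$$\Phi_t(X)\ge b_t+\mu\big(\varphi(0.67)-O(K^{-1/2})\big).$$

Let $X'$ have the same block 3 as $X$, and let its other blocks be
$$2-x_1,\qquad B\big(x_1,z,\tfrac{16}9-0.68\big),\qquad B\big(0.68,\tfrac32,K\gamma\big).$$
By (11), $\Phi_t(X')=b_t+\mu(\varphi(0.68)+O(1/K))$. For large $K$, therefore,
$$\Phi_t(X)-\Phi_t(X')\ge c\mu. \tag{13}$$

We also have $X'\preceq C_KX$. For blocks 0 and 1 this follows from the bounds on $P,\zeta,Q$. On block 2, (11) gives $\mu X'\preceq C_KV_t$, and $V_t\preceq C\mu X$ because that block costs $O(\mu)$.

The matrix $X'$ can violate only the constraint on the third pair, and by at most $2$. Let $\Lambda_3$ be the Newton multiplier of that pair at $X$. Lemma 2 and (13) give
$$2|\Lambda_3|+C_K\Delta\ge c\mu. \tag{14}$$

**Step 4: the stall.** From now on, constants may depend on $K$. Let iteration $j$ use the regularizer $t_j\theta$. The values $F_{t_j}(X^j)$ are nonincreasing, and by (12) their total decrease is $O(\mu)$.

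Apply Lemma 4 to $V_{t_j}/\mu$, so that block 3 has weight $\gamma$ and $\nu=\Lambda_3/\mu$. Assume inductively, for $j\ge1$, that $|\rho_j-\frac12|\le0.005$ and $s_j\le\gamma^{1/3}$.

By (14), each iteration has $|\nu|\ge c$ or $\Delta\ge c\mu$. Put $a_j=\alpha_j$ in the second case and $a_j=0$ otherwise. By (2), $\sum a_j\le C$.

If $|\nu|\ge c$ and $s\ge\gamma^{2/3}$, then (5) gives $|\delta|\ge cs^2/\gamma$, and so $\alpha s\le C\gamma^{1/3}m$. If $s<\gamma^{2/3}$, then $\alpha s\le\gamma^{2/3}$. In every case (5) yields
$$s_{j+1}+\tfrac12m_j^2\le(1+a_j)s_j+C\gamma^{2/3}.$$
Since $s_1\le2\gamma^{2/3}$, it follows that
$$s_k+\tfrac12\sum_{1\le j<k}m_j^2\le Ck\gamma^{2/3}.$$
By Cauchy–Schwarz and $\rho=\xi^2+s$, we get $|\rho_k-\rho_1|\le Ck\gamma^{1/3}$. The induction therefore continues for $k\le c\gamma^{-1/3}=\Theta(\theta^{-1/6})$.

Each of these iterates satisfies (13) with $t=0$. Replace block 3 of $X'$ by $\mathrm{diag}(0.47-K\gamma,1)$. The resulting point is feasible and has cost $\Phi_0(X')+O(\theta)$. Hence
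$$F_0(X^k)-F_0^*\ge c\mu-O(\theta)\ge c\sqrt\theta ,$$
while $F_0^*\le\mathrm{tr}\,V_0=O(1)$. ∎

### B.4 Proof of Theorem 4

Assume $n\ge2$, and scale so that $\lambda_{\min}(V)=1$. Every iterate then has $F(X)\le\kappa$. Put $g=F(X)-F^*$ and $s=\lambda_{\min}(X)$.

We apply Lemma 2 twice. The minimizer is dominated by $(n/s)X$ and has unit diagonal, so $\Delta\ge2sg/n$. Next, $X'=X+sI\preceq2X$ satisfies $F(X)-F(X')\ge1/(2s)$, so $\Delta\ge1/(2s)-s\kappa$. Use the first bound when $s\ge1/(2\sqrt\kappa)$ and the second otherwise. This gives
$$\Delta\ge\frac g{n\sqrt\kappa}.$$

Since $\tilde V\succeq I/n$, we have $\|\tilde D\|^2\le n\Delta/2$. By Lemma 1 and (2),
$$g-g^+\ge c\min\big(\Delta,\sqrt{\Delta/n}\big)\ge c\min\Big(\frac g{n\sqrt\kappa},\ \frac{\sqrt g}{n\kappa^{1/4}}\Big).$$
When the second term is the minimum, $\sqrt g$ decreases by at least $c/(n\kappa^{1/4})$. This happens $O(n\kappa^{3/4})$ times. While $g\ge1$, the other case happens $O(n\sqrt\kappa\log\kappa)$ times. Thus $g\le1$ after $O(n\kappa^{3/4})$ iterations.

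Along any direction $E$ at a feasible point, with $\tilde E=M^{-1}EM^{-T}$, we have $F''=2\,\mathrm{tr}(\tilde V\tilde E^2)$ and
$$|F'''|=6\,|\mathrm{tr}(\tilde V\tilde E^3)|\le3\|\tilde E\|F''\le3\sqrt{n/2}\,(F'')^{3/2}.$$
So $f=2nF$ is self-concordant. For a closed, strictly convex, self-concordant function, Newton's method with backtracking reaches absolute error $\varepsilon$ within $O(f(x^0)-f^*)+\log_2\log_2(1/\varepsilon)$ iterations [1, Section 9.6.4]. The theory is due to Nesterov and Nemirovskii [6]; see also [7].

Starting from $g\le1$, this takes $O(n+\log\log(1/\varepsilon))$ further iterations. Since $F^*\ge1$, the relative error is then at most $\varepsilon$. ∎
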